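# How Little a Partial Map Helps: Worst-Case Safe Escape from Local Minima for an Integrator under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model predictive control (MPC) scheme of Soloperto, Mesbah and Allgöwer acts inside a safe set built from local scans, and it may discard old scans. Its escape guarantee covers local minima whose way out fits into a single scan. We study the cost of going further. We consider the system $x^+=u$ in dimension $n\ge2$, with unknown joint state and input constraints and sensing radius $h$. The local minima are those that can be left by gradually deforming a round trip of $N\ge4$ steps.

For fixed $n,N$ and $h\to0$, the optimal worst-case escape time is $\Theta(h^{-n(N-1)})$, whether the safe set holds $2N+1$ scans or $h^{-(n-1)}/\log(1/h)$ of them. It remains at least $h^{-(n-1)(N-1)}$ up to a small constant times $h^{-n}$ scans, and it is $O(h^{-3n})$ with a large constant times $h^{-n}$ scans. The lower bounds hold for every cost function and prediction horizon. They extend, with bits in place of scans, to deterministic controllers that are safe in every environment of the class.

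## I. Introduction

#### Motivation

Soloperto, Mesbah and Allgöwer [1] combine a learning trajectory with a backup trajectory that stays in a known safe set $\mathbb E_t$. Their Theorem 2 excludes as limit points those setpoints from which a better one can be reached, cheaply enough, within one sensor neighborhood. For this, $\mathbb E_t$ only has to contain the latest scan and the previous backup trajectory, so the optimization problem can be kept small.

Wider gaps in the steady-state manifold can also be crossed safely. The system can make repeated round trips from its resting point, each slightly different from the last and therefore certified by the last one's scans. We ask how long this takes, and how much faster it becomes when more of the map is kept.

#### Related work

Pairs of optimistic and backup trajectories are also used in [2]. In [3], the best cost of a safe policy is characterized when all observed free space is retained. In [4], guaranteed exploration is obtained for nonlinear systems, in a time bounded by the number of informative samples times the duration of one trip. The safe set there never shrinks. Neither [3] nor [4] treats the cost of forgetting.

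Memory bounds for exploring anonymous graphs [5], [6] stem from the agent's inability to recognize vertices, whereas our state is measured exactly. Exponential trade-offs between memory and queries for feasibility problems are shown in [7], without dynamics or a safety requirement. We know of no published lower bound on the escape time in the setting of [1].

Several tools below are borrowed. Recursive splitting of time intervals comes from pebble games [8], [9], and bounding the reuse of stored data per phase goes back to [10]. The union bound over memory states follows [11]. The probabilistic proof of expansion follows [12], and the traversal sequences follow [13]. In the usual argument for layered graphs, the factor gained per layer is the width divided by the memory. Our main step is to remove this division for a large range of memory sizes, in an environment that fits into a fixed dimension and can be left with a constant number of scans.

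#### Contributions

For the system $x^+=u$, fixed $n\ge2$ and $N\ge4$, and small $h$, we prove the following worst-case statements.

- *No gain from a partial map:* The optimal escape time is $\Theta(h^{-n(N-1)})$ for every safe-set size between $2N+1$ and $h^{-(n-1)}/\log(1/h)$ scans. Exhaustive search over round trips is thus optimal up to a constant factor.
- *Abrupt transition:* A constant-factor increase of the safe set, at order $h^{-n}$ scans, takes the time from at least $h^{-(n-1)(N-1)}$ to $O(h^{-3n})$.
- *Arbitrary encodings:* The lower bounds also hold for safe deterministic controllers with the same number of bits. With $O(h^{-n}\log(1/h))$ bits, time $O(h^{-7n})$ is achievable.
- *Limit on tuning:* With a quadratic stage cost, bounded initial storage and a safe set in the first range, the scheme of [1] can escape our example only if its weights satisfy $\epsilon\alpha=O(h^{n(N-1)})$.

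#### Outline

Section II states the problem. Section III defines the controllers and gives the upper bounds. Section IV contains the construction and the lower bound. The proofs are in Section V, followed by an example in Section VI and conclusions in Section VII.

#### Notation

We write $\|\cdot\|$ for the maximum norm, $\mathbb B_a$ for its closed ball of radius $a$ at the origin, and $b_1,b_2$ for the first two unit vectors. Logarithms are to base 2. Intervals $I$ are finite sets of consecutive times, and $I+j$ is the shift of $I$ by $j$. The positive constants $c,C,k_0$ depend only on $n$. The two components of a pair in $\mathbb R^n\times\mathbb R^n$ are its *tail* and its *head*.

## II. Problem Setup

We consider
$$x_{t+1}=u_t,\qquad y_t=x_t\in\mathbb R^n,\qquad x_0=0,\qquad n\ge2. \tag{1}$$
This is the vector version of the system used in [1] to motivate the convergence constraint. It is an integrator with velocity $u_t-x_t$.

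The pairs $z_t=(x_t,u_t)$ must lie in an unknown compact connected set $\mathbb Z\subseteq[-1,1]^{2n}$. After applying $z_t$, the controller receives the *scan*
$$\mathbb H(z_t):=(z_t+\mathbb B_h)\cap\mathbb Z .$$
We assume that $1/h$ is an integer multiple of 8 and set $\lambda:=h/32$. A pair $z$ has *clearance* if $z+\mathbb B_\lambda\subseteq\mathbb Z$.

*Steady-state manifold:* As in [1], the admissible setpoints are the steady pairs $(x,x)$ with clearance. The system starts at $r^0:=(0,0)$.

*Control goal:* The desired output is $y^d:=-b_2/2$, with setpoint $r^d:=(y^d,y^d)$. The *escape time* is
$$\tau:=\inf\{t:\|x_t-y^d\|\le1/4\}.$$

**Definition 1.** An *excursion* is a state sequence $(x_0,\dots,x_N)$ with $x_0=x_N=0$. Its pairs are $(x_i,x_{i+1})$. The set $\mathbb Z$ is *$N$-escapable* if there is a finite list of excursions such that

1. all their pairs have clearance,
2. consecutive excursions differ by at most $h/2$,
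3. the first is identically zero and the last contains the pair $r^d$.

### A. Motivating example

The following description is informal. Suppose that the constraints let $x_1$ advance by one cell only after $x_2$ has made a long tour, let $x_2$ advance only after $x_3$ has made a long tour, and so on. As in the Chinese rings puzzle, deforming a single excursion then takes a time exponential in $N$.

Stored scans offer two savings. A controller can resume from a stored position. It can also advance many stored copies of $x_1$ during one shared tour of $x_2$. Our construction assigns a different random tour to each move, so that tours can hardly be shared.

## III. Preliminaries for Controllers with Limited Memory

### A. Two measures of memory

**Definition 2.** An *$M$-scan controller* produces pairs $z_t$ and sets $\mathbb E_t$ such that, for all $t\ge0$,
$$\mathbb E_0\subseteq\mathbb H(r^0),\qquad z_t\in\mathbb E_t,\qquad \mathbb E_{t+1}\subseteq\mathbb E_t\cup\mathbb H(z_t), \tag{2}$$
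and $\mathbb E_t$ can be covered by $M$ translates of $\mathbb B_h$. Its computation and its other bookkeeping are unrestricted.

**Remark 1.** We read the sensing assumption of [1] causally: the scan at $z_t$ is available when $z_{t+1}$ is chosen. Suppose that the scheme of [1] uses horizon $N'$ and a terminal equality constraint. If it keeps its last $W'$ scans, the previous backup trajectory and the $\lambda$-neighborhood of its setpoint, then it is a $(W'+N'+1)$-scan controller.

**Definition 3.** A *$B$-bit controller* has an internal state $q_t$ with at most $2^B$ values, a fixed $q_0$, and arbitrary maps
$$u_t=\pi(q_t),\qquad q_{t+1}=\varphi(q_t,z_t,\mathbb H(z_t)),$$
which may depend on $n,N,h$. It is *safe* if $z_t\in\mathbb Z$ for all $t$ and every $N$-escapable $\mathbb Z$.

### B. Achievable escape times

**Theorem 1.** *Let $P:=(64/h+1)^n$. There are controllers of the following types that, without prior knowledge of $\mathbb Z$, safely reach $r^d$ and remain there for every $N$-escapable $\mathbb Z$:*

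*(a) a $(2N+1)$-scan controller that needs at most $2NP^{N-1}$ steps;*

*(b) a $(4P+3)$-scan controller that needs at most $4N^2P^3$ steps;*

*(c) a $B$-bit controller with $B\le CP\log(N/h)$ that needs at most $CN^2P^7$ steps.*

*In (a) and (b), the safe set always contains a backup trajectory of at most $N$ steps to a setpoint, as well as the previous backup trajectory and the latest scan.*

The proof is in Section V-F.

### C. Shortcomings of these controllers

Controller (a) searches a grid of all excursions, while (b) stores data for every cell of the state space. One would like an intermediate controller whose time improves steadily with $M$. The next section shows that none exists in the worst case.

## IV. Proposed Construction

Let $N\ge4$ and set
$$p:=N-1,\qquad D:=2n+1,\qquad k:=\Big\lfloor\frac1{8DNh}\Big\rfloor .$$
We assume throughout that $k\ge k_0$.

### A. Routes

Let $\mathcal Q$ be the grid graph on $\{0,\dots,k-1\}^n$. A *line* is an axis-parallel line of this grid. Define
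$$\kappa:=\lfloor k/2^{n+2}\rfloor,\quad K:=\kappa^{n-1},\quad L:=\lceil24n^2\log k\rceil,\quad \gamma:=\min\{2^{-n},1/(12n^2)\},$$
and let $d_i\in\{1,\dots,n\}$ be congruent to $i$ modulo $n$.

Each edge $e$ of $\mathcal Q$ will receive a *route* of grid points $v_0^e=0,v_1^e,\dots,v_K^e$. The *leg* $(e,i)$ is the move from $v^e_{i-1}$ to $v^e_i$. A *run* is a set of legs with the same $e$ and consecutive indices.

**Proposition 1.** *The routes can be chosen such that:*

*(i) $v^e_i$ differs from $v^e_{i-1}$ only in coordinate $d_i$, and by at least $k/8$;*

*(ii) for $i\ne j$, the points $v^e_i$ and $v^e_j$ share a line only if $|i-j|=1$;*

*(iii) if a set $F$ of legs is a union of at most $|F|/L$ runs, then its legs lie on at least $\gamma\min\{|F|,k^{n-1}\}$ distinct lines.*

By (ii), the legs of one route lie on distinct lines, and a leg contains no point of its own route except its two ends. Property (iii) is what prevents sharing.

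### B. Lattice graph

All graphs below are subgraphs of the axis-parallel lattice of spacing $4h$ in $\mathbb R^n$ or $\mathbb R^{2n}$. Edges are closed segments, and $\square$ is the Cartesian product of graphs.

For $j=1,\dots,p$, let $X_j$ be the image of $\mathcal Q$ under
$$v\mapsto o_j+4hDv,\qquad o_j:=4hDk(j-1)\,b_1+4h\,b_2 .$$
These copies are disjoint. Each edge $e$ of $\mathcal Q$ becomes a *street* of $X_j$, with lattice vertices $e(0),\dots,e(D)$. We also use three auxiliary graphs:

- $Y$ is the segment from $0$ to $o_p-4hb_2$, together with the edges from $o_j-4hb_2$ to $o_j$. It meets $X_j$ only in $o_j$.
- $W$ is the segment from $0$ to $y^d$.
- $U\subset X_1$ is the image of a Hamiltonian path of $\mathcal Q$ that starts at $0$. Its ends are $o_1$ and a point $o^*$.

*Gates:* For each street $e$ of $X_j$ with $j<p$, we define a path $R_e$ in $e\,\square\,X_{j+1}$. It starts at $(e(0),o_{j+1})$. For $i=1,\dots,K$:

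1. the tail moves along $e$ to $e(d_i)$, with the head fixed;
2. the head moves along the copy of leg $(e,i)$ in $X_{j+1}$, with the tail fixed. We call this subpath $R_{e,i}$.

The tail then moves to $e(n)$, which completes the first half. The second half is the image of the first under $e(a)\mapsto e(D-a)$, traversed backwards. One edge, on which the tail moves from $e(n)$ to $e(n+1)$, joins the halves.

The *gate* $R_e$ does not meet itself. Legs in different directions have different tails, and legs in the same direction lie on distinct parallel lines. Each tail move takes place at a route point, through which no other leg passes. For the same reasons, the subpaths $R_{e,i}$ are pairwise disjoint.

Apart from its ends $(e(0),o_{j+1})$ and $(e(D),o_{j+1})$, every point of $R_e$ has its tail in the interior of $e$. Hence the union $G_j$ of the gates of $X_j$ is a subdivision of $\mathcal Q$.

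Set $G_0:=\{0\}\square U$. The *maze* is $G_0\cup\dots\cup G_{p-1}$. The graph $G$ is the union of the maze with
$$Y\square Y,\qquad X_p\square\{0\},\qquad \{o^*\}\square(Y\cup W),\qquad W\square\{0\},\qquad \{y^d\}\square W. \tag{3}$$

A *junction* of $G_j$ is a vertex that it shares with the rest of $G$. The only junction of $G_0$ is $(0,o_1)$. For $j\ge1$, the junctions are $(o_j,o_{j+1})$ and, if $j=1$, also $(o^*,o_2)$.

### C. Constraint set

A *site* is a point of $G$ whose coordinates are multiples of $h/4=8\lambda$. Choose a sign $\omega_w\in\{-1,1\}$ for each site $w$ of the maze, and put $\omega_w=0$ for all other sites. The *box* of a site $w=(a,a')$ is
$$\{(x,u):\ \|x-a\|\le4\lambda,\ \ \|u-a'-2\lambda\omega_wb_1\|\le\lambda\}.$$
Let $\mathbb Z_\omega$ be the union of all boxes with
$$\mathbb D:=\{(x,u)\in[-1,1]^{2n}:\text{ some coordinate of }x\text{ is an odd multiple of }4\lambda\}.$$
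The set $\mathbb D$ only serves to make $\mathbb Z_\omega$ connected. The signs are only needed against $B$-bit controllers.

**Proposition 2.** *Every $\mathbb Z_\omega$ is compact, connected and $N$-escapable. If it were known to be safe from the outset, $y^d$ could be reached in two steps.*

### D. Lower bound

**Theorem 2.** *There are $c,k_0>0$, depending only on $n\ge2$, such that the following holds for $N\ge4$, $k\ge k_0$ and $1\le M\le ck^n$, with*
$$\Phi(M):=\frac{k^n}{2}\left(c\,\min\Big\{k^n,\ \frac{k^{2n-1}}{M\log k}\Big\}\right)^{N-2}. \tag{4}$$

*(a) For every $\omega$, every $M$-scan controller has $\tau\ge\Phi(M)$ on $\mathbb Z_\omega$, even if it was designed for this particular set.*

*(b) For every safe $B$-bit controller with $2B+1\le M$, there is an $\omega$ such that $\tau\ge\Phi(M)$ on $\mathbb Z_\omega$.*

Let $\tau^*(M)$ be the smallest escape time that one $M$-scan controller can guarantee on all $N$-escapable sets.

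**Corollary 1.** *Fix $n\ge2$ and $N\ge4$. There are $c',C'>0$ such that, as $h\to0$,*
$$\begin{aligned}
\tau^*(M)&=\Theta\big(h^{-n(N-1)}\big) &&\text{for } 2N+1\le M\le h^{-(n-1)}/\log(1/h),\\
\tau^*(M)&\ge h^{-(n-1)(N-1)} &&\text{for } M\le c'h^{-n},\\
\tau^*(M)&=O\big(h^{-3n}\big) &&\text{for } M\ge C'h^{-n}.
\end{aligned}$$
*All constants here depend only on $n$ and $N$.*

In [1], deeper minima are handled by decreasing the weight $\epsilon$. The next statement shows how small it may have to be. Here $\alpha$, $S_0$ and $\hat F_0$ are the decrease rate, initial storage and initial cost bound of the convergence constraint in [1].

**Corollary 2.** *Under the hypotheses of Theorem 2, run the two-trajectory scheme of [1] on $\mathbb Z_\omega$ as an $M$-scan controller. Allow any horizon and any estimated constraint sets, and use a quadratic stage cost with weights $Q,R\succeq\rho I$, $\rho>0$. If the system ever escapes, then*
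$$\epsilon\alpha\le\frac{200\,(S_0+\hat F_0)}{\rho\,\Phi(M)} .$$

## V. Theoretical Analysis

We first prove the two propositions, then Theorem 2 and its corollaries, and finally Theorem 1.

### A. Proof of Proposition 1

The routes are drawn independently of each other, one point at a time.

*Choice of a route:* A *$j$-flat* is a subset of the grid obtained by fixing $n-j$ coordinates. For $1\le j<n$, call it *full* if it contains at least $\kappa^{j-1}$ points of the route drawn so far.

The candidates for $v_i$ are the $k$ points on the line through $v_{i-1}$ in direction $d_i$. Discard those at distance less than $k/8$ from $v_{i-1}$, and those lying in a full flat that fixes coordinate $d_i$. Choose $v_i$ uniformly among the rest.

*At least $k/2$ candidates remain:* Every $j$-flat contains at most $\kappa^{j-1}+n$ route points. For $j=n$, this follows from $K=\kappa^{n-1}$. For $j<n$, the route can enter the flat only by changing one of its fixed coordinates, hence only while the flat is not full. It then stays for at most $n$ consecutive points, because the directions are cyclic.

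Fix a set of $j\ge1$ directions not containing $d_i$. The $k$ flats with these free directions through the candidates are disjoint and lie in one $(j+1)$-flat. So at most $(\kappa^j+n)/\kappa^{j-1}\le\kappa+n$ of them are full. The number of discarded candidates is therefore at most
$$2^{n-1}(\kappa+n)+k/4+1\le k/2 .$$

*Properties (i) and (ii):* Property (i) holds by construction. A line is full as soon as it contains one point, so the lines through $v_i$ in directions other than $d_i$ contain no earlier point. Applying this to $v_{i-1}$, and using $d_i\ne d_{i-1}$, shows that the remaining line through $v_i$ contains no earlier point except $v_{i-1}$. This gives (ii).

*Property (iii):* Fix a set $F$ of $\sigma\ge L$ legs that is a union of at most $\sigma/L$ runs, which we may take to be disjoint. Put $r:=\lfloor\gamma\min\{\sigma,k^{n-1}\}\rfloor$. If $F$ violates (iii), then $r\ge1$ and all its legs lie on some set $\mathcal L$ of $r$ lines. Fix such a set, and let $\theta:=r(2/k)^{n-1}\le1/2$.

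For $i\ge n$, the line of leg $i$ is determined by the $n-1$ coordinates chosen in moves $i-n+1,\dots,i-1$. Given $v_0,\dots,v_{i-n}$ and the other routes, it belongs to $\mathcal L$ with probability at most $\theta$.

At least $\sigma/n-\sigma/L\ge\sigma/(2n)$ legs of $F$ have an index divisible by $n$. By successive conditioning, they all lie on $\mathcal L$ with probability at most $\theta^{\sigma/(2n)}$.

The number of choices of $\mathcal L$ is at most
$$(3nk^{n-1}/r)^r=(3n2^{n-1}/\theta)^r\le\theta^{-3nr}\le\theta^{-\sigma/(4n)} .$$
Thus $F$ violates (iii) with probability at most $2^{-\sigma/(4n)}$.

There are fewer than $k^{3n}$ runs, so there are at most $k^{3n\sigma/L}\le2^{\sigma/(8n)}$ such sets $F$ of size $\sigma$. The total failure probability is at most $\sum_{\sigma\ge L}2^{-\sigma/(8n)}$, which is less than 1 for $k\ge k_0$. $\square$

### B. Proof of Proposition 2

The set $\mathbb D$ is connected because $n\ge2$, and each of the finitely many boxes meets it. Hence $\mathbb Z_\omega$ is compact and connected.

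Consider sequences $(a_0,\dots,a_N)$ with $a_0=a_N=0$ whose pairs are vertices of $G$. A *slide* moves one $a_j$ along a lattice edge in such a way that both affected pairs move along edges of $G$.

*Crossing a street:* Let $e$ be a street of $X_j$. Suppose that $a_j$ is an end of $e$, that $\{a_{j-1}\}\square e\subseteq G$, and that $a_i=o_i$ for $j<i\le p$. We claim that slides of $a_j,\dots,a_p$ can bring $a_j$ to the other end of $e$ and restore all later entries.

For $j=p$, this follows from $X_p\square\{0\}\subseteq G$. For $j<p$, let $(a_j,a_{j+1})$ follow the gate $R_e$. Each tail step is a slide, since $\{a_{j-1}\}\square e\subseteq G$. Each head move crosses whole streets of $X_{j+1}$ with $a_j$ fixed, which is possible by the claim for $j+1$. The claim follows by downward induction.

*Reaching the target:* Starting from the zero sequence, proceed as follows.

1. Slide each $a_j$ along $Y$ to $o_j$.
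2. Move $a_1$ along $U$ to $o^*$, street by street.
3. Slide $a_p,\dots,a_2$ along $Y$ back to $0$.
4. Slide $a_2$, and then $a_3$, along $W$ to $y^d$.

Steps 1, 3 and 4 use only edges in (3). Step 4 uses $p\ge3$.

Divide each slide into 16 equal parts, so that all intermediate pairs are sites. To each resulting sequence associate the excursion
$$x_0=0,\qquad x_{i+1}=a_{i+1}+2\lambda\,\omega_{(a_i,a_{i+1})}\,b_1 .$$
No maze site has head $0$ or $y^d$. Hence $x_N=0$, the first excursion is zero, and the last has $x_2=x_3=y^d$.

Since $\|x_i-a_i\|\le2\lambda$, every pair has clearance within its box. Consecutive excursions differ by at most $h/4+4\lambda<h/2$. The last excursion reaches $y^d$ in two steps. $\square$

### C. Limited memory allows few blind steps

Consider a trajectory in $\mathbb Z_\omega$ with $x_0=0$. By induction, $x_t$ lies within $3\lambda$ of a unique point $a_t$ whose coordinates are multiples of $8\lambda$. Indeed, this gives $z_t\notin\mathbb D$, so $z_t$ lies in a box with tail $a_t$, and $u_t$ is within $3\lambda$ of its head. Thus
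$$w_t:=(a_t,a_{t+1})\ \text{ is a site, and }\ \|z_t-w_t\|\le3\lambda .$$

Call $t\in I$ *blind in $I$* if $z_t$ is within $3\lambda$ of a maze site and $\|z_t-z_{t'}\|>2h$ for all earlier $t'\in I$.

**Lemma 1.** *In case (a) of Theorem 2, and for some $\omega$ in case (b), the closed loop has the following properties:*

*(A) every interval has at most $M$ blind steps;*

*(B) intervals starting at time 0 have none.*

*Proof for $M$-scan controllers.* Let $I$ start at $t_0$. By (2), the pairs applied at its blind steps lie in $\mathbb E_{t_0}$. They are more than $2h$ apart, so each of the $M$ covering balls contains at most one. This gives (A).

Pairs in $\mathbb E_0$ have norm at most $h$, while every maze site has norm at least $4h$. This gives (B).

*Proof for $B$-bit controllers.* A *configuration* $(q_t,x_t)$ takes at most $2^B(2^B+1)\le2^{2B+1}$ values, because $x_t$ is either $0$ or a value of $\pi$.

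Start the closed loop on $\mathbb Z_\omega$ from a fixed configuration, and count blind steps from that start. Suppose that step $t$ is blind at the site $w$. Both possible boxes of $w$ lie within $7\lambda$ of $z_t$, so no earlier scan meets them. Flipping $\omega_w$ therefore leaves the trajectory unchanged up to and including $z_t$.

The two possible boxes are disjoint, and neither $\mathbb D$ nor any other box contains $z_t$. So $z_t$ is admissible for at most one value of $\omega_w$. For the initial configuration, this contradicts safety by Proposition 2. Hence (B) holds for every $\omega$.

Now draw $\omega$ uniformly. Let $A_i$ be the event that the trajectory has an $i$-th blind step and is admissible up to and including it, and let $A_0$ be the sure event. Flipping the sign at that step maps $A_i$ injectively into $A_{i-1}\setminus A_i$. Hence $\Pr(A_i)\le2^{-i}$.

By a union bound, with probability at least $1/2$ the event $A_{2B+2}$ occurs for no configuration. Every interval of the actual closed loop is an admissible trajectory from some configuration, so (A) holds for such an $\omega$. $\square$

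### D. Proof of Theorem 2

Fix an infinite admissible trajectory with (A), (B) and $\tau<\infty$. Put
$$m:=M+2,\qquad s:=6nm .$$
By the choice of $c$ and $k_0$, we may assume that
$$s\le\gamma k^n/8,\qquad K\ge6n(L+2). \tag{5}$$

An edge of $G$ is *visited in $I$* if it contains $w_t$ for some $t\in I$. Let $G_j[I]$ be the graph formed by the visited edges of $G_j$. A gate or a subpath is *complete* if all its edges are visited. A *piece* is a maximal subpath of one gate that consists of visited edges.

**Lemma 2.** *The number of components of $G_j[I]$ without a junction is at most the number of blind steps in $I$. If $j\ge1$ and $G_j[I]$ has $g$ complete gates, then it has at most $3n(g+m)$ pieces.*

*Proof.* Take a component without a junction, and let $t\in I$ be the first time at which $w_t$ lies on it. Suppose that $t$ is not blind. Then $\|w_t-w_{t'}\|\le2h+6\lambda<4h$ for some earlier $t'\in I$.

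Lattice edges without a common vertex are at least $4h$ apart. So an edge of $G$ containing $w_{t'}$ shares a vertex with the component. This vertex is not a junction, so the edge belongs to $G_j$, and hence to the component. This contradicts the choice of $t$ and proves the first claim.

It follows that $G_j[I]$ has at most $m$ components. A component containing $b\ge1$ gate ends contains at least $b-1$ complete gates. So $G_j[I]$ contains at most $g+m$ gate ends, each belonging to at most $2n$ pieces. A piece without a gate end is a whole component. The number of pieces is therefore at most $2n(g+m)+m\le3n(g+m)$. $\square$

Say that time $t$ *touches* a street if $a_t$ lies in its interior, and that it *hits* leg $(e,i)$ of $G_j$ if $w_t\in R_{e,i}$. Each time touches at most one street and hits at most one leg.

We repeatedly use the following splitting rule. An interval that touches $A$ distinct streets contains $\lfloor A/b\rfloor$ disjoint subintervals, each touching exactly $b$. To find them, repeatedly cut off the shortest prefix that touches $b$ streets. The same holds for legs.

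**Lemma 3.** *Let $1\le j<p$. If $I$ touches $s$ distinct streets of $X_j$, then $I+1$ contains*
$$\Gamma:=\Big\lfloor\frac{K}{6n(L+2)}\Big\rfloor\cdot\Big\lfloor\frac\gamma8\min\Big\{kL,\frac{k^n}{s}\Big\}\Big\rfloor$$
*disjoint intervals, each touching $s$ distinct streets of $X_{j+1}$.*

*Proof.* *Many gates are complete:* If $t$ touches $e$, then $w_t\in R_e$, because no other part of $G$ has tails in the interior of $e$. So $G_j[I]$ has at least $s=6nm$ pieces. By Lemma 2, it has at least $m$ complete gates, and $I$ hits at least $mK$ legs of $G_j$.

Hence $I$ contains $\lfloor K/(6n(L+2))\rfloor$ disjoint intervals, each hitting exactly $(L+2)s$ legs of $G_j$. Let $J$ be one of them.

*The legs completed in $J$ form few runs:* By (5), $G_j[J]$ has at most $(L+2)s/K\le m$ complete gates. By Lemma 2, it has at most $s$ pieces.

Each leg that is hit shares an edge with a piece. The legs entirely contained in one piece form a run, and the piece shares an edge with at most two further legs. Thus the set $F$ of legs for which $R_{e,i}$ is complete in $J$ satisfies $|F|\ge Ls$ and is a union of at most $s$ runs.

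*These legs cover many streets:* By Proposition 1(iii), $F$ contains at least $\gamma\min\{Ls,k^{n-1}\}$ legs on distinct lines. Each covers at least $k/8$ streets of $X_{j+1}$, and distinct lines share no street.

For each such street, the edge of $R_{e,i}$ corresponding to its middle edge is visited in $J$. So $a_{t+1}$ lies in the interior of that street for some $t\in J$. Therefore $J+1$ touches at least
$$\frac\gamma8\min\{kLs,\ k^n\}$$
streets of $X_{j+1}$. Splitting each $J+1$ gives the claim. $\square$

*Starting the recursion:* Let $t_1\le\tau$ be the first time with $a_{t_1}\in W\setminus\{0\}$. By (3), $a_{t_1-1}=o^*$. The only site with head $o^*$ is $(0,o^*)$, so $w_{t_1-2}=(0,o^*)$.

Let $I:=\{0,\dots,t_1-2\}$. By (B) and Lemma 2, every component of $G_0[I]$ contains the junction $(0,o_1)$. Thus $G_0[I]$ is connected and contains both ends of the path $G_0$, so it equals $G_0$. It follows that $I+1$ touches all $k^n-1$ streets of $U$.

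Split $I+1$ into intervals touching $s$ streets of $X_1$ each, and apply Lemma 3 for $j=1,\dots,p-1$. Then $I+p$ contains at least
$$s\Big\lfloor\frac{k^n-1}{s}\Big\rfloor\Gamma^{p-1}\ \ge\ \frac{k^n}2\,\Gamma^{N-2} \tag{6}$$
times that touch a street of $X_p$.

By (5), both arguments of the floors in $\Gamma$ are at least 1. Since $K=\Theta(k^{n-1})$, $L=\Theta(\log k)$ and $s\le18nM$, a sufficiently small $c$ gives
$$\Gamma\ge c\min\{k^n,\ k^{2n-1}/(M\log k)\}.$$
So (6) is at least $\Phi(M)$. Since $|I+p|\le\tau$, the theorem follows. $\square$

### E. Proof of the corollaries

For fixed $n$ and $N$, we have $k=\Theta(1/h)$. In the first range of Corollary 1, the minimum in (4) is $\Theta(h^{-n})$, and Theorem 1(a) gives the matching upper bound. In the second range,
$$\Phi(M)=\Omega\big(h^{-(n-1)(N-1)-1}/\log^{N-2}(1/h)\big).$$
The third range is Theorem 1(b).

For Corollary 2, the convergence constraint of [1] amounts to
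$$0\le F_t^*\le S_t+\hat F_t,\qquad S_{t+1}=S_t+\hat F_t-F^*_t,\qquad \hat F_{t+1}=F_t^*-\epsilon\alpha\ell_t .$$
Here $F^*_t$ is the backup cost and $\ell_t$ is the stage cost of $z_t$ relative to the backup setpoint. The nonnegative quantity $S_t+\hat F_t$ thus decreases by $\epsilon\alpha\ell_t$ per step, so
$$\epsilon\alpha\sum_t\ell_t\le S_0+\hat F_0 .$$

Setpoints of (1) have equal state and input, so $\ell_t\ge\rho\|x_t-u_t\|^2/2$. At each time counted in (6), $a_{t+1}=0$ and the first coordinate of $a_t$ is at least $4hDk(N-2)\ge1/8$. Hence $\|x_t-u_t\|\ge1/10$ and $\ell_t\ge\rho/200$. There are at least $\Phi(M)$ such times. $\square$

### F. Proof of Theorem 1

Let $\mathbb L$ be the set of the $P$ points of $[-1,1]^n$ whose coordinates are multiples of $\lambda$. Round the excursions of Definition 1 to $\mathbb L$. They remain admissible, consecutive ones differ by at most $h$, and $0$ and $y^d$ are unchanged.

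All three controllers execute excursions made of certified pairs. Their backup is the rest of the current excursion, followed by $r^0$. Once they have applied $r^d$, they remain there and use it as the backup.

*Part (a):* Call two admissible excursions in $\mathbb L$ adjacent if they differ by at most $h$. The scans along one excursion reveal and certify all its neighbors. The component of the zero excursion contains an excursion through $r^d$.

Traverse this component depth first, executing an excursion at each arrival. This takes at most $2P^{N-1}$ excursions. It suffices to keep $\mathbb H(r^0)$ and the last $2N$ scans.

*Part (b):* Keep labels $\delta^+(x),\delta^-(x)\in\{0,\dots,N,\infty\}$ for $x\in\mathbb L$. Initially they are $0$ at the origin and $\infty$ elsewhere. To *relax* a certified pair $(x,x')\in\mathbb L^2$ means the following:

- if $\delta^+(x)<N$ and $\delta^+(x)+1<\delta^+(x')$, set $\delta^+(x'):=\delta^+(x)+1$ and store the pair with this label;
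- if $\delta^-(x')<N$ and $\delta^-(x')+1<\delta^-(x)$, set $\delta^-(x):=\delta^-(x')+1$ and store the pair with this label.

Each label keeps only its latest pair. The stored pairs lead from $0$ to $x$ in at most $\delta^+(x)$ steps, and from $x$ to $0$ in at most $\delta^-(x)$ steps.

Call $(x,x')\in\mathbb L^2\cap\mathbb Z$ *usable* if $\delta^+(x)+1+\delta^-(x')\le N$. Two usable pairs are adjacent if they differ by at most $h$. The scan at one usable pair certifies its neighbors, and each neighbor can then be visited by one excursion along stored pairs.

The controller works in rounds. In each round, it freezes a copy of the labels and stored pairs, which determines usability and the excursions for that round. It traverses the component of $r^0$ depth first, in at most $2P^2$ excursions. At each pair of the component, it relaxes all grid pairs of the scan in the working copy.

The safe set consists of at most $4P$ stored pairs, $\mathbb H(r^0)$, the latest scan, and the scan at the current pair of the traversal.

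Suppose that a round changes no label. We show by induction along the rounded list that the round visits all pairs of each excursion. This holds for the zero excursion. If it holds for one excursion, then all pairs of the next one, $(x_0,\dots,x_N)$, are scanned and relaxed without effect. Hence $\delta^+(x_i)\le i$ and $\delta^-(x_i)\le N-i$. These pairs are therefore usable and adjacent to visited pairs, so they are visited too. In particular, the round visits $r^d$.

The labels can decrease at most $2N(P-1)$ times in total. So at most $2NP$ rounds are needed, which gives $4N^2P^3$ steps.

*Part (c):* The labels and stored pairs take $O(P\log(N/h))$ bits. Only the bookkeeping of the depth-first search has to be replaced.

There are $\Delta:=65^{2n}$ possible offsets from a grid pair to a neighbor. Given a sequence of offsets, follow an offset if it leads to a usable pair, and stay otherwise. By [13], the simple random walk on a connected graph with $V$ vertices and $E$ edges has expected cover time at most $2E(V-1)$ from any start. Here $V\le P^2$, and with uniformly random offsets each move needs at most $\Delta$ trials on average.

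Thus a block of $2\Delta^2P^4$ random offsets covers the component with probability at least $1/2$, from any start. There are at most $2^{P^2}$ possible sets of usable pairs. Hence some fixed sequence of $P^2+1$ blocks covers the component of $r^0$ for all of them.

Build this sequence into $\varphi$ and store only a counter. Each round then takes $O(P^6)$ excursions, and the argument of (b) applies. $\square$

## VI. Example

Take $n=3$, $N=12$ and a safe set of $M=\lfloor h^{-\mu}\rfloor$ scans. Theorems 1 and 2 give the following bounds as $h\to0$.

| Size of the safe set | Optimal worst-case escape time |
|---|---|
| $0<\mu<2$ | $\Theta(h^{-33})$ |
| $2\le\mu<3$ | at least $h^{-(53-10\mu)+o(1)}$, at most $O(h^{-33})$ |
| $\mu>3$ | $O(h^{-9})$ |

The order $h^{-33}$ is already achieved with 25 scans. Enlarging the safe set to $h^{-1.99}$ scans gains at most a constant factor, and with $h^{-2.99}$ scans the exponent is still above 23. With $h^{-3.01}$ scans it is at most 9. In the environment that gives the lower bounds, a fully certified map would allow the target to be reached in two steps.

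## VII. Conclusion

For integrator dynamics in dimension at least two, the escape guarantee of [1] can be extended, by a different controller with $2N+1$ scans, to all $N$-escapable environments. The worst-case price is a search through the whole space of round trips. Keeping up to $h^{-(n-1)}/\log(1/h)$ scans does not lower the order of this price, and the exponent stays linear in $N$ until the safe set reaches order $h^{-n}$ scans.

These results are asymptotic, and the hard environment is an artificial one that couples states and inputs. We have not determined the exact exponent for larger safe sets, in particular between $h^{-(n-1)}$ and $h^{-n}$ scans. The matching upper bound uses unrestricted bookkeeping, so the exact order is established for $M$-scan controllers and not for $B$-bit controllers.
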